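# Sequential Multiple-Block ADMM Is Provably Faster Than Two-Block Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable convex problem with $m$ blocks can be rewritten with two blocks and solved by the classical alternating direction method of multipliers (ADMM). Wang, Hong, Ma and Luo observed that this is much slower than updating the blocks one after another, a scheme which can diverge. We determine the size of this gap and show that the speed can be obtained without losing convergence. We construct a sequential ADMM that converges for every penalty parameter and whose $\mathcal O(1/K)$ error bound contains $\log m$ where two-block splitting has $\sqrt m$. The bound holds for all convex problems after one random ordering of the blocks, and for incoherent problems in every order. On incoherent problems both factors are optimal: if blocks are updated $q$ at a time in a fixed cyclic order, the best possible factor is $\Theta(\sqrt q+\log m)$. The proof identifies this factor with the constant of a maximal inequality of Rademacher–Menshov type. We also prove that on sufficiently sparse Gaussian basis pursuit problems the unmodified multiple-block ADMM converges linearly, at a rate independent of $m$, for an explicit range of penalties. On the same instances the primal two-block splitting needs $\Omega(\sqrt m)$ iterations for every penalty.

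## 1. Introduction

This paper concerns the separable convex program

$$
\min_x\ \theta(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^m A_ix_i=b,\tag{1.1}
$$

where $m\ge2$, $A_i\in\mathbb R^{\ell\times n_i}$, and each $f_i$ is proper, closed and convex. Set constraints are included in $f_i$. We are interested in large $m$. An example is the basis pursuit problem

$$
\min\ \|x\|_1\qquad\text{s.t.}\qquad Ax=b,\tag{1.2}
$$

in which every coordinate can be a block.

The simplest method for (1.1) minimizes the augmented Lagrangian over one block at a time and then updates the multiplier.

> **Algorithm 1: Multiple-Block ADMM for (1.1)**
>
> Choose $\beta>0$ and set $x^0=0$, $\lambda^0=0$. For $k=0,1,\dots$, do
>
> - For $i=1,\dots,m$, compute
> $$x_i^{k+1}=\arg\min_{x_i}\ f_i(x_i)+\frac\beta2\Big\|\sum_{j<i}A_jx_j^{k+1}+A_ix_i+\sum_{j>i}A_jx_j^k-b-\frac{\lambda^k}\beta\Big\|^2.$$
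> - Compute $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b)$.

For $m=2$ its convergence is classical [10], and its ergodic rate is $\mathcal O(1/K)$ [14]. Wang, Hong, Ma and Luo [29] therefore proposed to reduce (1.1) to two blocks. Write $b=\sum_ib_i$, where they take $b_i=b/m$, and put $v_i^k=A_ix_i^k-b_i$. After the auxiliary variables are eliminated, their *primal splitting ADMM* reads

$$
\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\ f_i(x_i)+\tfrac\beta2\|A_ix_i-b_i-z_i^k\|^2,\qquad i=1,\dots,m,\\
z^{k+1}&=z^k-v^{k+1}+\Pi(2v^{k+1}-z^k).
\end{aligned}\tag{1.3}
$$

Here $\Pi$ is the orthogonal projection onto $\{z:\sum_iz_i=0\}$, and $z_i^k$ is $y_i^{k+1}+\lambda_i^k/\beta$ in their notation. This is a Douglas–Rachford iteration, so the map $z^k\mapsto z^{k+1}$ is nonexpansive [19]. They also gave a dual splitting ADMM. Both methods converge and update all blocks in parallel. In their basis pursuit experiments, however, both slowed down as $m$ became large, and Algorithm 1 was far faster. They concluded by calling for a theory of the multiple-block method. A similar advantage was later reported in [12].

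Chen, He, Ye and Yuan [8] showed that Algorithm 1 can diverge when $m=3$. Convergence can be restored by strong convexity [18], by a small dual stepsize under an error bound [15], by a correction step [13], or by proximal Jacobi updates [9]. Drawing a new permutation in each sweep gives convergence in expectation for linear systems [26]. Drawing an independent block at each step gives expected rates per pass that do not deteriorate with $m$ [7, 11]. These randomized results say nothing about a fixed order.

For a fixed order, a large family of convergent schemes has grown out of the work of Ryu [25]; see [1, 4, 20, 27]. Campoy, Lindstrom and López-Pastor [5] derive multiple-block ADMMs from this family, and Bassett and Barkley [3] select its members by semidefinite programming. To our knowledge, the best possible dependence on $m$ has not been determined, for this family or for fixed-order methods in general.

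In this work we determine it. Let $(x^*,\lambda^*)$ satisfy $Ax^*=b$ and $A_i^T\lambda^*\in\partial f_i(x_i^*)$ for all $i$. For $\rho>0$ define

$$
\delta_i:=A_ix_i^*-b_i,\qquad \mathrm{Err}(x):=\theta(x)-\theta(x^*)+\rho\|Ax-b\|.
$$

The vectors $\delta_i$ sum to zero and measure how far the initial shares $b_i$ are from optimal. If $\rho\ge2\|\lambda^*\|$, then $\mathrm{Err}(x)$ bounds both $|\theta(x)-\theta(x^*)|$ and $\frac\rho2\|Ax-b\|$. We call the problem *$R$-incoherent* if, for some solution,

$$
\Big\|\sum_ic_i\delta_i\Big\|^2\le\frac{R^2}m\sum_ic_i^2\qquad\text{for all }c\in\mathbb R^m.\tag{1.4}
$$

This implies $\sum_i\|\delta_i\|^2\le R^2$. The two conditions agree up to a constant when the $\delta_i$ are nearly orthogonal and of similar length. Our main result is the following classification for $R$-incoherent problems, in the linear-span model of Section 3.

| Blocks updated | Best worst-case error after $K$ sweeps | Attained by |
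|---|---|---|
| all at once | $\Theta(\sqrt m)\,\rho R/K$ | primal splitting (1.3) |
| $q$ at a time | $\Theta(\sqrt q+\log m)\,\rho R/K$ | Theorem 3.1 |
| one at a time | $\Theta(\log m)\,\rho R/K$ | dyadic ADMM, Theorem 2.3 |

Thus no tuning or acceleration of a parallel method removes the factor $\sqrt m$, while a convergent sequential method reduces it to $\log m$. If the order is drawn at random once, the logarithmic bound needs only $\sum_i\|\delta_i\|^2\le R^2$. Our second result proves a separation between Algorithm 1 itself and (1.3) on Gaussian basis pursuit.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^TPx$. We write $[j]=\{1,\dots,j\}$, $\delta_I=\sum_{i\in I}\delta_i$ and $\tilde x^K=\frac1K\sum_{k=1}^Kx^k$. The indicator vector of $I$ is $\mathbf 1_I$, and $\mathbf 1=\mathbf 1_{[m]}$. We assume throughout that $(x^*,\lambda^*)$ exists and that all block subproblems have minimizers.

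Section 2 presents the algorithm, Section 3 proves optimality, and Section 4 treats basis pursuit. Section 5 concludes, and the longer proofs are in the Appendix.

## 2. The Proposed Algorithm

We describe a family of convergent methods by closed polygons inscribed in a sphere. The error bound then becomes a geometric quantity, and we choose the polygon to make it small.

### 2.1. Polygon ADMM

A *polygon* is a list $u=(u_0,\dots,u_{m-1})$ of linearly independent unit vectors in $\mathbb R^N$. Put $u_m=u_0$, and assign the edge $w_i=u_i-u_{i-1}$ to block $i$. The method stores a matrix $Z\in\mathbb R^{\ell\times N}$.

> **Algorithm 2: Polygon ADMM for (1.1)**
>
> Choose $\beta>0$, $\gamma\in(0,1]$, matrices $P_i\succeq0$ and $x^0$. Set $\beta_i=2\beta/\|w_i\|^2$ and $Z^0=0$. For $k=0,1,\dots$, do
>
> - Set $Z_0=Z^k$. For $i=1,\dots,m$, compute
> $$\begin{aligned}x_i^{k+1}&\in\arg\min_{x_i}\ f_i(x_i)+\tfrac{\beta_i}2\|A_ix_i-b_i-Z_{i-1}w_i\|^2+\tfrac12\|x_i-x_i^k\|_{P_i}^2,\\ \lambda_i^{k+1}&=-\beta_i\,(A_ix_i^{k+1}-b_i-Z_{i-1}w_i),\\ Z_i&=Z_{i-1}-\lambda_i^{k+1}w_i^T/\beta.\end{aligned}$$
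> - Compute $Z^{k+1}=(1-\gamma)Z_0+\gamma Z_m$.

The *exact version* has $P_i=0$, and its subproblems have the same form as those of Algorithm 1. The choice $P_i=\tau_iI-\beta_iA_i^TA_i$, with $\tau_i>\beta_i\|A_i\|^2$, reduces each subproblem to a proximity operator of $f_i$. Write $P=\mathrm{diag}(P_1,\dots,P_m)$.

**Lemma 2.1.** *Let $\lambda\in\mathbb R^\ell$, and let $\Xi\in\mathbb R^{\ell\times N}$ satisfy $\Xi w_i=\delta_i$ for all $i$. Define*

$$
V_k=\frac\beta{2\gamma}\|Z^k-\Xi+\lambda u_0^T/\beta\|_F^2+\frac12\|x^k-x^*\|_P^2.
$$

*Then in sweep $k$ we have $Ax^{k+1}-b=(Z_m-Z_0)u_0$, and*

$$
\begin{aligned}
&\theta(x^{k+1})-\theta(x^*)-\langle\lambda,Ax^{k+1}-b\rangle\\
&\qquad\le V_k-V_{k+1}-\tfrac{\beta(1-\gamma)}2\|Z_m-Z_0\|_F^2-\tfrac12\|x^{k+1}-x^k\|_P^2.
\end{aligned}\tag{2.1}
$$

**Proof.** Drop the superscript from $v_i^{k+1}$ and $\lambda_i^{k+1}$. The updates and the equality $\|u_i\|=\|u_{i-1}\|$ give

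$$
(Z_{i-1}+Z_i)w_i=2v_i,\qquad (u_{i-1}+u_i)^Tw_i=0.\tag{2.2}
$$

Hence $Z_iu_i-Z_{i-1}u_{i-1}=v_i$. Summing over $i$ proves the first claim.

Put $\Delta_i=Z_i-\Xi+\lambda u_i^T/\beta$. Then

$$
\Delta_{i-1}-\Delta_i=(\lambda_i-\lambda)w_i^T/\beta,\qquad(\Delta_{i-1}+\Delta_i)w_i=2(v_i-\delta_i).
$$

It follows that $\langle\lambda_i-\lambda,v_i-\delta_i\rangle=\frac\beta2(\|\Delta_{i-1}\|_F^2-\|\Delta_i\|_F^2)$, and so

$$
\sum_i\langle\lambda_i-\lambda,v_i-\delta_i\rangle=\frac\beta2\big(\|\Delta_0\|_F^2-\|\Delta_m\|_F^2\big).\tag{2.3}
$$

The vector $A_i^T\lambda_i-P_i(x_i^{k+1}-x_i^k)$ is a subgradient of $f_i$ at $x_i^{k+1}$. The left side of (2.1) is therefore at most the quantity (2.3) plus

$$
\tfrac12\big(\|x^k-x^*\|_P^2-\|x^{k+1}-x^*\|_P^2-\|x^{k+1}-x^k\|_P^2\big).
$$

Since $u_m=u_0$, we also have

$$
\|Z^{k+1}-\Xi+\lambda u_0^T/\beta\|_F^2=(1-\gamma)\|\Delta_0\|_F^2+\gamma\|\Delta_m\|_F^2-\gamma(1-\gamma)\|Z_m-Z_0\|_F^2.
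$$

Eliminating $\|\Delta_m\|_F^2$ gives (2.1). $\square$

The relevant size of $\delta$ is the least norm of a linear map that sends the vertices to the partial sums:

$$
\|\delta\|_u:=\min\{\|\Xi\|_F:\ \Xi u_j=\delta_{[j]},\ j=0,\dots,m-1\}.\tag{2.4}
$$

Such matrices $\Xi$ exist by linear independence. They satisfy $\Xi u_0=0$ and $\Xi w_i=\delta_i$ for all $i$.

**Theorem 2.2.** *For every polygon and every $\beta>0$, Algorithm 2 has the following properties.*

1. *For all $K\ge1$,*
$$
\mathrm{Err}(\tilde x^K)\le\frac1{2\gamma K}\Big(\frac{\rho^2}\beta+\beta\|\delta\|_u^2\Big)+\frac{\|x^0-x^*\|_P^2}{2K}.\tag{2.5}
$$
2. *If $\gamma<1$, then $\theta(x^k)\to\theta(x^*)$ and $Ax^k\to b$.*
3. *If $\gamma<1$, there is a primal-dual solution $(x^\infty,\lambda^\infty)$ with $\lambda_i^k\to\lambda^\infty$ and $A_ix_i^k\to A_ix_i^\infty$ for every $i$. Moreover, $x_i^k\to x_i^\infty$ whenever $A_i^TA_i+P_i\succ0$.*

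**Proof.** See the Appendix.

### 2.2. Dyadic ADMM

Let $d=\lceil\log_2m\rceil$. Take orthonormal vectors $e_{h,a}$, indexed by integers $0\le h<d$ and $0\le a\le(m-1)/2^h$, and set

$$
u_j=\frac1{\sqrt d}\sum_{h=0}^{d-1}e_{h,\lfloor j/2^h\rfloor},\qquad j=0,\dots,m-1.\tag{2.6}
$$

These unit vectors are linearly independent, because $e_{0,j}$ occurs only in $u_j$. We call Algorithm 2 with this polygon the *dyadic ADMM*.

Here $N<2m+d$. If $i<m$ and $2^\nu$ is the largest power of two dividing $i$, then $w_i$ has $2(\nu+1)$ nonzero entries and $\beta_i=\beta d/(\nu+1)$. The last edge has $2d$ nonzero entries, and $\beta_m=\beta$. The edges have $2N$ nonzero entries in total. Apart from the subproblems, a sweep thus needs $\mathcal O(m\ell)$ work and memory, as (1.3) does.

**Theorem 2.3.** *Run the exact dyadic ADMM with $\beta=\rho/(dR)$, where $R>0$.*

1. *If the problem is $R$-incoherent, then for every order of the blocks*
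$$
\mathrm{Err}(\tilde x^K)\le\frac{\lceil\log_2m\rceil\,\rho R}{\gamma K}.
$$
2. *Suppose only that $\sum_i\|\delta_i\|^2\le R^2$. If the blocks are put in a uniformly random order, which is then kept in all sweeps, the same bound holds for $\mathbb E\,\mathrm{Err}(\tilde x^K)$.*

**Proof.** For odd $a$ let $I_{h,a}=\{(a-1)2^h+1,\dots,a2^h\}$. Define $\Xi e_{h,a}=\sqrt d\,\delta_{I_{h,a}}$ for odd $a$, and $\Xi e_{h,a}=0$ for even $a$. By the binary expansion of $j$, the intervals $I_{h,\lfloor j/2^h\rfloor}$ with $\lfloor j/2^h\rfloor$ odd partition $[j]$. Hence $\Xi u_j=\delta_{[j]}$, and

$$
\|\delta\|_u^2\le d\sum_{h=0}^{d-1}\ \sum_{a\text{ odd}}\|\delta_{I_{h,a}}\|^2.
$$

In the first case (1.4) gives $\|\delta_I\|^2\le|I|R^2/m$. For each $h$ the intervals are disjoint, so

$$
\|\delta\|_u\le dR.\tag{2.7}
$$

In the second case we use $\sum_i\delta_i=0$. The expected inner product of the vectors in two distinct positions is then $-\sum_i\|\delta_i\|^2/(m(m-1))$. Therefore

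$$
\mathbb E\|\delta_I\|^2=\frac{|I|(m-|I|)}{m(m-1)}\sum_i\|\delta_i\|^2\le\frac{|I|R^2}m,
$$

and $\mathbb E\|\delta\|_u^2\le d^2R^2$. Both claims now follow from (2.5). $\square$

The second part allows arbitrary nonsmooth convex $f_i$ and arbitrary $A_i$. The iterates depend on the order in a complicated way, but (2.5) involves only the solution. Linearization adds no further dependence on $m$. Indeed $\beta_i\le\rho/R$, so with $\tau_i=2\beta_i\|A_i\|^2$ the last term of (2.5) is at most $\frac\rho{RK}\sum_i\|A_i\|^2\|x_i^0-x_i^*\|^2$.

### 2.3. Discussions

Let $W_{ij}=w_i^Tw_j$. A sweep of Algorithm 2 satisfies

$$
v_i=Z^kw_i-\frac1\beta\Big(\frac{W_{ii}}2\lambda_i+\sum_{j<i}W_{ij}\lambda_j\Big).
$$

The exact version is therefore a frugal resolvent splitting of the type studied in [1, 3, 4, 27], applied to the dual problem. When $W$ is a graph Laplacian it is one of the schemes of [5]. Its convergence is essentially known, and we prove it for completeness. The new ingredients are the description by polygons, the choice (2.6), and the optimality theory of Section 3.

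It is useful to allow *empty blocks*, which have no variables and have $v_i=\delta_i=0$. Such a block needs no subproblem and only reflects $Z$. Note also that consecutive blocks with pairwise orthogonal edges can be updated in parallel.

The primal splitting ADMM fits this picture. Start at $-\mathbf 1/\sqrt m$, follow the edges $w_i=2e_i/\sqrt m$ of a cube to the opposite corner, and return along a diameter, which is assigned to an empty block. With $\gamma=1/2$ and $z_i=Zw_i$, Algorithm 2 becomes (1.3) with penalty $\beta m/2$. These vertices are linearly dependent, but (2.5) needs only a feasible $\Xi$ in (2.4). The matrix $\Xi=\frac{\sqrt m}2[\delta_1,\dots,\delta_m]$ is feasible. For a suitable penalty it gives $\mathrm{Err}(\tilde x^K)\le\sqrt m\,\rho R/K$.

A sequential order alone does not give a better bound. Orthonormal vertices produce a ring scheme related to [20]. For them $\|\delta\|_u^2=\sum_j\|\delta_{[j]}\|^2$, whose mean over all orders is $\frac{m+1}6\sum_i\|\delta_i\|^2$. This leads to $\sqrt m$ again.

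The decomposition into dyadic intervals comes from the classical proof of the Rademacher–Menshov inequality [16]. Averaging partial sums at the solution over the order is familiar from shuffled gradient methods [21]. Logarithms of related origin, namely triangular truncation [17], occur in the analysis of Gauss–Seidel for linear systems [23].

## 3. Optimal Dependence on the Number of Blocks

A *schedule* $\mathcal G=(G_1,\dots,G_J)$ is a partition of $[m]$ into consecutive intervals, called stages. Its *width* is $q=\frac1m\sum_g|G_g|^2$. If all stages have the same size, $q$ is that size.

A *$\mathcal G$-method* visits the stages in order in each sweep. For each block $i$ of the current stage it computes a minimizer of

$$
f_i(x_i)+\frac c2\|A_ix_i-p\|^2+\frac12\|x_i-x_i'\|_Q^2.\tag{3.1}
$$

The data of (3.1) and the output are restricted as follows.

- The vector $p$ is a linear combination of $b_1,\dots,b_m$ and of images $A_jx_j$ computed before the current stage, in this or an earlier sweep.
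- The vector $x_i'$, and block $i$ of the output, are linear combinations of iterates already computed for block $i$.
- We have $c>0$ and $Q=\tau I-c'A_i^TA_i\succeq0$ for some scalars $\tau,c'$.

All coefficients may be chosen adaptively, and memory is unlimited. The model covers varying penalties, momentum, averaging and restarts. With zero initialization, Algorithm 1 and the dyadic ADMM are methods of width $1$. Both algorithms of [29], exact or linearized, have width $m$.

A *cut* is a set $G_1\cup\dots\cup G_{g-1}\cup B$ with $B\subseteq G_g$. Let $\mathcal S$ be a nonempty compact convex set of positive semidefinite $m\times m$ matrices $X$ with $X\mathbf 1=0$. A problem *belongs to $\mathcal S$* if the Gram matrix $(\langle\delta_i,\delta_j\rangle)_{ij}$ of some solution lies in $\mathcal S$. Define

$$
M(\mathcal G,\mathcal S)^2:=\sup\Big\{\sum_t\ \max_{C\text{ cut}}\Big(\sum_{i\in C}H_{ti}\Big)^2:\ H^TH\in\mathcal S\Big\},\tag{3.2}
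$$

where $H$ is a real matrix with $m$ columns and any finite number of rows. The rows may be viewed as weighted outcomes of a random vector $\xi$. Then $M$ is the best constant in the maximal inequality $\mathbb E\max_C(\sum_{i\in C}\xi_i)^2\le M^2$ under the condition $\mathbb E\,\xi\xi^T\in\mathcal S$.

**Theorem 3.1.** *Let $M=M(\mathcal G,\mathcal S)>0$.*

1. *For each $K\ge1$ there is a problem belonging to $\mathcal S$, with all $f_i=0$, on which the output $x$ of every $\mathcal G$-method after $K$ sweeps satisfies*
$$
\mathrm{Err}(x)\ge\frac{\rho M}{2K+1}.
$$
2. *There is a polygon, with one empty block after each stage, for which the exact Algorithm 2 is a $\mathcal G$-method. With $\beta=\rho/(1.26M)$ it satisfies, for all $K$ and all problems belonging to $\mathcal S$,*
$$
\mathrm{Err}(\tilde x^K)\le\frac{1.26\,\rho M}{\gamma K}.
$$

**Proof.** See the Appendix.

It remains to evaluate $M$. The $R$-incoherent problems correspond to $\mathcal S_R=\{X:0\preceq X\preceq\frac{R^2}mI,\ X\mathbf 1=0\}$.

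**Theorem 3.2.** *For every schedule of width $q$,*

$$
\frac R{80}\big(\sqrt q+\log_2m\big)\le M(\mathcal G,\mathcal S_R)\le R\big(\sqrt q+\lceil\log_2m\rceil\big).
$$

*Hence the best worst-case error of a $\mathcal G$-method after $K$ sweeps on $R$-incoherent problems is $\Theta\big((\sqrt q+\log m)\rho R/K\big)$, with absolute constants.*

**Proof.** See the Appendix.

The primal splitting ADMM is thus optimal among parallel methods, and the dyadic ADMM among sequential ones, up to constants. The first needs about $\sqrt m/\log m$ times as many sweeps as the second. Furthermore, up to about $\log^2m$ blocks can be updated at once with only a constant loss.

Some condition such as incoherence or a random order is necessary for this gain. For the class $\operatorname{tr}X\le R^2$, let $H$ be a single row of norm $R$ whose first $\lfloor m/2\rfloor$ entries equal some $a>0$, whose last $\lfloor m/2\rfloor$ entries equal $-a$, and which is zero otherwise. Then $M\ge R\sqrt{\lfloor m/2\rfloor/2}$ for every schedule. This parallels the gap between deterministic and randomized finite-sum methods in [30].

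## 4. Basis Pursuit

We now return to Algorithm 1 and to the first test problem of [29]. Consider (1.2) with $A=[a_1,\dots,a_m]$ and scalar blocks. Write $A^TA=U^T+D+U$, where $D$ is diagonal and $U$ is strictly upper triangular. For an integer $\bar s$ we use the following triangular form of the restricted isometry property:

$$
\|D-I\|\le\tfrac1{20},\qquad\|U_{TT}\|\le\tfrac1{20}\quad\text{whenever }|T|\le4\bar s.\tag{4.1}
$$

**Theorem 4.1.** *Let $b=Ax^*$, where $x^*$ has $s$ nonzero entries, $1\le s\le\bar s$, and let $\mu$ be their smallest modulus. Under (4.1), $x^*$ is the unique solution of (1.2), and the following hold.*

1. *If $100(s+\beta^2\|x^*\|^2)\le\bar s$, then every iterate of Algorithm 1 has fewer than $\bar s$ nonzero entries. With $\kappa=1+4/(\beta\mu)$,*
$$
\sum_{k\ge1}\|x^k-x^*\|^2\le\frac{2\|x^*\|_1}\beta+\|x^*\|^2,\qquad\|x^k-x^*\|^2\le2\kappa\Big(1+\frac1\kappa\Big)^{-k}\|x^*\|^2.
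$$
2. *For every $\beta>0$, the iteration (1.3) with $b_i=b/m$ and $z^0=0$ satisfies*
$$
\|x^K-x^*\|\ge\Big(1-\frac{K(K+1)}m\Big)\|x^*\|.
$$
*The same holds for $\tilde x^K$.*

*Moreover, there are absolute constants $C,c>0$ with the following property. If $A$ has independent $\mathcal N(0,1/\ell)$ entries, $4\bar s\le m$ and $\ell\ge C\bar s\ln(em/\bar s)$, then (4.1) holds with probability at least $1-e^{-c\ell}$.*

**Proof.** See the Appendix.

Take $\beta=\sqrt s/\|x^*\|$ and $\bar s=200s$. The number of measurements then has the usual order $s\log(m/s)$. The average of the first 12 iterates of Algorithm 1 has relative error at most $1/2$, whatever $m$ is. The primal splitting ADMM needs at least $\sqrt{m/2}-1$ iterations to reach that accuracy, whatever its penalty is. In our normalization, the rule $\beta=400/\|b\|_1$ of [29] keeps $\beta\|x^*\|$ bounded with high probability. It is therefore covered once $\bar s-100s$ exceeds an absolute constant.

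## 5. Conclusion

The slowdown of the two-block reformulations is caused by their parallel updates. A sequential sweep reduces the dependence on the number of blocks from $\sqrt m$ to $\log m$, and the dyadic ADMM attains this with a convergence guarantee for general convex problems. On sufficiently sparse Gaussian basis pursuit, the unmodified multiple-block ADMM is itself convergent and faster than primal splitting.

The results have limits. The lower bounds of Section 3 concern linear-span methods and use a dimension that grows with $K$. We have not proved that the logarithm is necessary when the order is drawn after the problem is fixed. The first part of Theorem 4.1 requires zero initialization and a bounded penalty, and its constants are too large to cover the problem sizes tested in [29].

## 6. Appendix

**Proof of Theorem 2.2.** Let $\Xi$ attain (2.4). Since $Z^0=0$ and $\Xi u_0=0$,

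$$
V_0=\frac1{2\gamma}\Big(\beta\|\delta\|_u^2+\frac{\|\lambda\|^2}\beta\Big)+\frac12\|x^0-x^*\|_P^2.
$$

Sum (2.1) over $k<K$, use the convexity of $\theta$, and maximize over $\|\lambda\|\le\rho$. This gives (2.5).

Now let $\gamma<1$ and $\lambda=\lambda^*$. The left side of (2.1) is nonnegative. Hence the states $(Z^k,Px^k)$ are bounded, their successive differences tend to zero, and the left side of (2.1) tends to zero. The first claim of Lemma 2.1 gives $Ax^k\to b$, and then $\theta(x^k)\to\theta(x^*)$.

Let $x_i$ and $\hat x_i$ solve the $i$th subproblem with the data $(Z_{i-1}w_i,x_i^k)$ replaced by $(p,y)$ and $(\hat p,\hat y)$. Monotonicity of $\partial f_i$ and the Cauchy–Schwarz inequality give

$$
\beta_i\|A_i(x_i-\hat x_i)\|^2+\|x_i-\hat x_i\|_{P_i}^2\le\beta_i\|p-\hat p\|^2+\|y-\hat y\|_{P_i}^2.
$$

So the next state, the images $A_ix_i^{k+1}$ and the multipliers $\lambda_i^{k+1}$ are continuous functions of the current state. Any cluster point of the states is therefore a fixed point.

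Run one sweep from such a point. Call its matrix $Z^\infty$ and the resulting primal vector $x^\infty$. We have $\sum_i\lambda_iw_i^T=0$. By linear independence of the vertices, all $\lambda_i$ equal one vector $\lambda^\infty$. The proximal terms vanish from the optimality conditions, and $Ax^\infty=b$ by Lemma 2.1. Hence $(x^\infty,\lambda^\infty)$ is a primal-dual solution.

Put $\Xi=Z^\infty+\lambda^\infty u_0^T/\beta$. In this sweep $Z_i=\Xi-\lambda^\infty u_i^T/\beta$, so (2.2) gives $\Xi w_i=A_ix_i^\infty-b_i$. Apply Lemma 2.1 with $x^\infty$, $\lambda^\infty$ and this $\Xi$. The resulting $V_k$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. The third claim follows by continuity. $\square$

**Proof of Theorem 3.1, part 1.** We use chains whose odd and even links belong to different blocks. This device is standard [2, 30]; see also [24] for lower bounds with linear constraints. Here there is one chain for each row of $H$, and the maximizing cut of that row decides which blocks own which links.

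Put $n=2K+1$. Choose $H$ with $H^TH\in\mathcal S$, and cuts $C_t$, such that the numbers $\phi_t=\sum_{i\in C_t}H_{ti}$ satisfy

$$
\sum_t\phi_t^2\ge\frac{2K}{2K+1}M^2.
$$

Note that $H\mathbf 1=0$. The constraint space has an orthonormal basis $e_{t,j}$, $j\in[n]$. Link $j$ of chain $t$ is the vector $e_{t,j}-e_{t,j+1}$ for $j<n$, and link $n$ is $e_{t,n}$. The columns of $A_i$ are the odd links of the chains with $i\in C_t$ and the even links of all other chains. These columns have disjoint supports, so $A_i^TA_i$ is diagonal and positive definite. Set

$$
f_i=0,\qquad b_i=\frac1{\sqrt{2K}}\sum_{t:\,i\in C_t}H_{ti}\,e_{t,1}.
$$

On its links in chain $t$, let $x_i^*$ equal $H_{ti}/\sqrt{2K}$ if $i\in C_t$, and $-H_{ti}/\sqrt{2K}$ otherwise. Then

$$
\delta_i=A_ix_i^*-b_i=\sum_tH_{ti}\,\sigma_t,\qquad\sigma_t:=\frac1{\sqrt{2K}}\sum_{j=2}^n(-1)^{j-1}e_{t,j}.
$$

Since $H\mathbf 1=0$, the point $x^*$ is feasible, and it is optimal with $\lambda^*=0$. The $\sigma_t$ are orthonormal, so the Gram matrix of $\delta$ is $H^TH\in\mathcal S$.

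Fix a chain $t$. Its *front* is the least $j$ such that all iterates computed so far vanish on its links of index at least $j$. Initially the front is $1$. If the front is $j$, every admissible $p$ in (3.1) vanishes on the coordinates $(t,j')$ with $j'>j$. Subproblem (3.1) is a strictly convex quadratic that separates over the links. Its minimizer therefore vanishes on the links of index greater than $j$. So a stage advances the front by at most one, and only if one of its blocks owns link $j$.

Three advances in one sweep would use an even link at some stage and an odd link at a later stage. A block outside $C_t$ would then lie in a strictly earlier stage than a block of $C_t$. This is impossible for a cut. After $K$ sweeps the front is thus at most $2K+1=n$, and the output $x$ vanishes on link $n$.

Every other link has coordinate sum zero. The $n$ coordinates of $Ax-b$ in chain $t$ consequently sum to $-\phi_t/\sqrt{2K}$. By the Cauchy–Schwarz inequality,

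$$
\|Ax-b\|^2\ge\sum_t\frac{\phi_t^2}{2K(2K+1)}\ge\frac{M^2}{(2K+1)^2}.
$$

Since $\mathrm{Err}(x)=\rho\|Ax-b\|$, the claim follows. $\square$

**Proof of Theorem 3.1, part 2.** We use the dual form of Nesterov's $\pi/2$ theorem [22]: for every positive semidefinite matrix $\Gamma$ there is a diagonal matrix $\Lambda\succeq\Gamma$ with

$$
\operatorname{tr}\Lambda\le\frac\pi2\max_{\sigma_i=\pm1}\sigma^T\Gamma\sigma.\tag{6.1}
$$

*Step 1: a quadratic form that dominates all cuts.* Let $\mathcal Y$ be the set of symmetric matrices $Y$ with $Y\succeq\mathbf 1_C\mathbf 1_C^T$ for all cuts $C$. These constraints are strictly feasible. For $X\in\mathcal S$, semidefinite duality gives

$$
\inf_{Y\in\mathcal Y}\operatorname{tr}(XY)=\max\Big\{\sum_C\mathbf 1_C^TX_C\mathbf 1_C:\ X_C\succeq0,\ \sum_CX_C=X\Big\}\le M^2.
$$

For the inequality, write $X_C=H_C^TH_C$ and stack the matrices $H_C$ to form $H$ in (3.2).

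Fix $\eta>0$. As $\mathcal S$ is compact and convex, the minimax theorem yields one $Y\in\mathcal Y$ with $\operatorname{tr}(XY)<(1+\eta)M^2$ for all $X\in\mathcal S$. After adding a small multiple of $I$ we may assume $Y\succ0$. Let $y_i=Y^{-1/2}e_i$, $y_C=\sum_{i\in C}y_i$ and $\Xi_0=[\delta_1,\dots,\delta_m]Y^{1/2}$. For every cut $C$ and every $\delta$ with Gram matrix in $\mathcal S$,

$$
\|y_C\|\le1,\qquad\Xi_0y_i=\delta_i,\qquad\|\Xi_0\|_F^2\le(1+\eta)M^2.
$$

*Step 2: orthogonal edges within a stage.* Let $G$ be a stage and $F$ the union of the earlier stages. Put $c_0=y_F+y_G/2$, and $c_i=y_i/2$ for $i\in G$. Every signed sum of these $|G|+1$ vectors equals $\pm y_C$ for some cut $C$.

Let $\Gamma$ be their Gram matrix and let $\omega^2=\pi/2+\eta$. By (6.1), there is a diagonal $\Lambda\succ\Gamma$ with $\operatorname{tr}\Lambda=\omega^2$. Choose linearly independent vectors $c_i'$ with Gram matrix $\Lambda-\Gamma$, using new coordinates for each stage. The vectors $\hat c_i=(c_i,c_i')/\omega$ are then pairwise orthogonal, and their squared norms sum to one.

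*Step 3: the polygon.* The vertices of stage $G$ are $\hat c_0+\sum_{i\in G}\sigma_i\hat c_i$, where the first $j$ signs are $+1$ and the others are $-1$, for $j=0,\dots,|G|$. They are unit vectors. The edges $2\hat c_i$ between them are pairwise orthogonal, so the blocks of $G$ are updated in parallel. Join the last vertex of each stage to the first vertex of the next, cyclically, by an empty block.

The vertices of a stage span the same space as its vectors $\hat c_i$, and the vectors $c_i'$ of all stages are linearly independent. Hence all vertices are linearly independent.

The matrix $\Xi=\omega[\Xi_0,0]$ sends each vertex to the corresponding partial sum of the $\delta_i$. Therefore $\|\delta\|_u^2\le(\pi/2+\eta)(1+\eta)M^2$. This is at most $(1.26M)^2$ for small $\eta$, and (2.5) completes the proof. $\square$

**Proof of Theorem 3.2.** For $q=1$ the estimate is the Rademacher–Menshov inequality together with its sharpness, and the example below is the classical one based on the Hilbert matrix [16].

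*Upper bound.* Let $H^TH\in\mathcal S_R$. For each row $t$ and cut $C$,

$$
\Big|\sum_{i\in C}H_{ti}\Big|\le\max_{j<m}\Big|\sum_{i\le j}H_{ti}\Big|+\Big(\sum_g|G_g|\sum_{i\in G_g}H_{ti}^2\Big)^{1/2}.
$$

Take the columns of $H$ as the $\delta_i$, and let $\Xi$ attain (2.4) for the dyadic polygon. The first term on the right is at most the norm of row $t$ of $\Xi$. By (2.7), its squares sum over $t$ to at most $d^2R^2$. The squares of the second term sum to at most $qR^2$. Hence $M\le(d+\sqrt q)R$.

*The logarithmic lower bound.* Let $L=\lceil m/4\rceil$. For $t=L,\dots,m-L$ set

$$
H_{ti}=\frac1{2(t-i)+1}\quad\text{if }t-L<i\le t+L,\qquad H_{ti}=0\quad\text{otherwise}.
$$

There are at least $m/4$ rows, and each sums to zero. The matrix $H$ is a submatrix of a convolution operator on $\mathbb Z$ whose norm is $2\max|\psi|$, where

$$
\psi(x)=\sum_{j=1}^L\frac{\sin((2j-1)x)}{2j-1}=\int_0^x\frac{\sin2Ly}{2\sin y}\,dy.
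$$

By symmetry it suffices to consider $0\le x\le\pi/2$. There the arches of the integrand alternate in sign and decrease in area. Thus $0\le\psi(x)\le\psi(\frac\pi{2L})\le\frac\pi2$, and $\|H\|\le\pi$.

The set $[t]$ is a cut, and the sum of row $t$ over it is

$$
\sum_{j=1}^L\frac1{2j-1}\ge\frac12\ln(2L+1)\ge\frac14\ln m.
$$

Scaling $H$ by $R/(\pi\sqrt m)$ gives $M\ge R\ln m/(8\pi)$. In particular, $\log_2m\le37M/R$.

*The width lower bound.* In each stage with $|G_g|\ge2$ choose $n_g=2\lfloor|G_g|/2\rfloor$ indices. Take one row for each vector of signs on these indices with sum zero, and divide these rows by the square root of their number. On the chosen indices their contribution to $H^TH$ is

$$
\frac{n_g}{n_g-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}{n_g}\Big)\preceq2I.
$$

The positive entries of a row, together with the earlier stages, form a cut. The stage therefore contributes at least $(n_g/2)^2\ge(|G_g|^2-1)/9$ to the sum in (3.2). Scaling by $R/\sqrt{2m}$ gives $M^2\ge(q-1)R^2/18$.

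Hence $\sqrt q\le1+5M/R$. Since $1\le\log_2m$, the two lower bounds give $\sqrt q+\log_2m\le79M/R$. The last assertion follows from Theorem 3.1. $\square$

**Proof of Theorem 4.1.** In this proof a set used as a subscript denotes restriction, and $S$ is the support of $x^*$. By (4.1), $\|A_T^TA_T-I\|\le0.15$ for $|T|\le4\bar s$. We show that the iterates stay sparse, so that this bound applies along the whole trajectory. That strategy was used for proximal gradient methods in [31].

*Step 1: a small multiplier.* We follow the argument of Candès [6]. Given $h$, split $S^c$ into sets $T_1,T_2,\dots$ of size $s$, the last possibly smaller, in order of decreasing $|h_i|$. Then $\sum_{j\ge2}\|h_{T_j}\|\le\|h_{S^c}\|_1/\sqrt s$. For $h'=h_{S\cup T_1}$,

$$
0.85\|h'\|^2\le\langle Ah',Ah\rangle-\sum_{j\ge2}\langle Ah',Ah_{T_j}\rangle\le\|h'\|\Big(\sqrt{1.15}\,\|Ah\|+0.15\frac{\|h_{S^c}\|_1}{\sqrt s}\Big).
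$$

Hence $\|h_S\|_1\le1.3\sqrt s\,\|Ah\|+0.2\|h_{S^c}\|_1$. It follows that $x^*$ is the unique solution of (1.2), and that it minimizes $\|x\|_1+1.3\sqrt s\,\|Ax-b\|$. The optimality condition of the latter problem provides $\lambda^*$ with

$$
A^T\lambda^*\in\partial\|x^*\|_1,\qquad\|\lambda^*\|\le1.3\sqrt s.
$$

*Step 2: descent while the iterates are sparse.* Put $h^k=x^k-x^*$, $\epsilon_k=\|h^k\|$ and $h^{-1}=h^0$. Algorithm 1 gives $\lambda^{k+1}=\lambda^k-\beta Ah^{k+1}$ and

$$
g^k:=A^T\lambda^k+\beta U(h^k-h^{k-1})\in\partial\|x^k\|_1.\tag{6.2}
$$

This also holds for $k=0$, where $g^0=0$. Monotonicity of the subdifferential and $A^TA=U^T+D+U$ yield

$$
\begin{aligned}
0&\le2\beta\langle g^{k+1}-A^T\lambda^*,h^{k+1}\rangle\\
&=\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2-\beta^2\langle h^{k+1},Dh^{k+1}+2Uh^k\rangle.
\end{aligned}
$$

If $x^k$ and $x^{k+1}$ have fewer than $\bar s$ nonzero entries, (4.1) gives

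$$
\|\lambda^{k+1}-\lambda^*\|^2+0.9\beta^2\epsilon_{k+1}^2\le\|\lambda^k-\lambda^*\|^2+0.05\beta^2\epsilon_k^2.
$$

Let $B^2=s+\beta^2\|x^*\|^2$. As long as the iterates are this sparse, $\|\lambda^k-\lambda^*\|^2+\beta^2\epsilon_k^2/4$ does not increase, and its initial value is at most $(1.3B)^2$. Therefore

$$
\|\lambda^k\|\le2.6B,\qquad\beta\epsilon_k\le2.6B,\qquad\beta\|x^k\|\le3.6B.\tag{6.3}
$$

*Step 3: the iterates stay sparse.* Suppose that $x^{k+1}$ is the first iterate with at least $\bar s$ nonzero entries. Let $T$ consist of the first $\bar s$ indices of its support. Let $\Delta$ be the restriction of $x^{k+1}-x^k$ to the indices up to $\max T$. Then $\Delta$ is supported in $T\cup\operatorname{supp}x^k$. The optimality conditions of the coordinates in $T$ read

$$
(g^{k+1}+\beta Dx^{k+1})_T=A_T^T(\lambda^k-\beta Ah^k)+\beta(Dx^k)_T-\beta(U^T\Delta)_T.
$$

Put $y=\beta\|x_T^{k+1}\|$. By (4.1) and (6.3), the norm of the right side is at most

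$$
2.6(\sqrt{1.15}+1.15)B+1.05\cdot3.6B+0.05(y+3.6B)\le9.8B+0.05y.
$$

On $T$ we have $g_i^{k+1}=\operatorname{sign}x_i^{k+1}$. The norm of the left side is thus at least

$$
\big(\bar s+(0.95y)^2\big)^{1/2}\ge0.99\sqrt{\bar s}+0.095y.
$$

Together these give $\sqrt{\bar s}<10B$, contrary to the hypothesis.

*Step 4: the rate.* Let $F_k=\|x^*\|_1-\langle g^k,x^*\rangle\ge0$. An index $i\in S$ contributes nothing to $F_k$ if $x_i^kx_i^*>0$. Otherwise $|h_i^k|\ge|x_i^*|\ge\mu$, and the index contributes at most $2|x_i^*|$. Hence

$$
F_k\le2\epsilon_k^2/\mu.\tag{6.4}
$$

Since $\langle g^{k+1}-g^k,x^{k+1}\rangle\ge0$, we have $F_{k+1}-F_k\le\langle g^{k+1}-g^k,h^{k+1}\rangle$. The supports of $h^{k-1},h^k,h^{k+1}$ together contain at most $4\bar s$ indices. So (6.2) and (4.1) give

$$
\begin{aligned}
\frac{F_{k+1}-F_k}\beta&\le-\langle h^{k+1},Dh^{k+1}\rangle-\langle h^{k+1},U(h^{k+1}+2h^k-h^{k-1})\rangle\\
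&\le-0.825\,\epsilon_{k+1}^2+0.05\,\epsilon_k^2+0.025\,\epsilon_{k-1}^2.
\end{aligned}
$$

Define $\Psi_k=F_k/\beta+0.3\epsilon_k^2+0.1\epsilon_{k-1}^2$. The last inequality and (6.4) show that

$$
\Psi_k-\Psi_{k+1}\ge0.5\epsilon_{k+1}^2+0.1\epsilon_k^2\ge\Psi_{k+1}/\kappa.
$$

Also $\Psi_0=\|x^*\|_1/\beta+0.4\|x^*\|^2\le0.4\kappa\|x^*\|^2$. Summing over $k$ gives the first estimate of part 1. The second follows from $0.3\epsilon_k^2\le\Psi_k\le(1+1/\kappa)^{-k}\Psi_0$.

*Step 5: primal splitting.* Now let $x^k$ be generated by (1.3), and put $x^0=0$. Write $r^k=Ax^k-b$ and $\bar z^k=\frac1m\sum_iz_i^k$. The update is

$$
z_i^{k+1}=v_i^{k+1}+\bar z^k-\frac{2r^{k+1}}m,\qquad\bar z^{k+1}=\bar z^k-\frac{r^{k+1}}m.
$$

Comparing the first subproblem with its value at zero gives $\|v_i^1\|\le\|b\|/m$. Hence $\|z^1-z^0\|=\|(2\Pi-I)v^1\|\le\|b\|/\sqrt m$. By nonexpansiveness,

$$
\|r^{k+1}\|\le\sqrt m\,\|z^{k+1}-z^k\|\le\|b\|\qquad\text{for all }k.
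$$

Consequently $b_i+z_i^k=a_ix_i^k+p^k$, where $p^k$ does not depend on $i$ and $\|p^k\|\le(k+1)\|b\|/m$.

The next iterate $x_i^{k+1}$ is a soft thresholding of $x_i^k+a_i^Tp^k/\|a_i\|^2$. Using $\|b\|\le\sqrt{1.15}\,\|x^*\|$, we obtain

$$
\|x_S^{k+1}\|\le\|x_S^k\|+\frac{\sqrt{1.15}}{0.95}\|p^k\|\le\|x_S^k\|+\frac{2(k+1)}m\|x^*\|.
$$

Thus $\|x_S^k\|\le K(K+1)\|x^*\|/m$ for all $k\le K$. This proves part 2.

*Step 6: Gaussian matrices.* We use standard concentration and covering estimates [28]. Fix unit vectors $h,h'$. Then $\langle h,Uh'\rangle$ is the average of $\ell$ independent copies of $\sum_{i<j}h_ih_j'\xi_i\xi_j$, where $\xi$ is a standard Gaussian vector. This is a centered Gaussian quadratic form of variance at most one, so its subexponential norm is bounded by an absolute constant. Bernstein's inequality gives

$$
\mathbb P\big(|\langle h,Uh'\rangle|>1/40\big)\le2e^{-c'\ell}
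$$

for an absolute $c'>0$. It gives a bound of the same form for each event $|\|a_i\|^2-1|>1/20$.

For $|T|=4\bar s$, the unit sphere of $\mathbb R^T$ has a $1/4$-net with at most $9^{4\bar s}$ points. The norm $\|U_{TT}\|$ is at most twice the maximum of $|\langle h,Uh'\rangle|$ over pairs of net points. There are at most $(em/(4\bar s))^{4\bar s}$ such sets $T$. A union bound proves (4.1) with the stated probability when $C$ is large enough. $\square$

## References

1. A. Åkerman, E. Chenchene, P. Giselsson and E. Naldi, *Splitting the forward-backward algorithm: a full characterization*, arXiv:2504.10999.
2. Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, NeurIPS, 2015.
3. R. L. Bassett and P. Barkley, *Optimal design of resolvent splitting algorithms*, arXiv:2407.16159.
4. K. Bredies, E. Chenchene and E. Naldi, *Graph and distributed extensions of the Douglas–Rachford method*, SIAM J. Optim. 34 (2024).
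5. R. Campoy, S. B. Lindstrom and C. López-Pastor, *A unified family of multiblock ADMM schemes by means of graph splitting*, arXiv:2610.36278.
6. E. J. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Math. 346 (2008).
7. A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb, *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optim. 28 (2018).
8. C. Chen, B. He, Y. Ye and X. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program. 155 (2016).
9. W. Deng, M.-J. Lai, Z. Peng and W. Yin, *Parallel multi-block ADMM with $o(1/k)$ convergence*, J. Sci. Comput. 71 (2017).
10. D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl. 2 (1976).
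11. X. Gao, Y. Xu and S. Zhang, *Randomized primal-dual proximal block coordinate updates*, J. Oper. Res. Soc. China 7 (2019).
12. A. Goncalves, X. Liu and A. Banerjee, *Two-block vs. multi-block ADMM: an empirical evaluation of convergence*, arXiv:1907.04524.
13. B. He, M. Tao and X. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim. 22 (2012).
14. B. He and X. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal. 50 (2012).
15. M. Hong and Z.-Q. Luo, *On the linear convergence of the alternating direction method of multipliers*, Math. Program. 162 (2017).
16. B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.
17. S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. 34 (1970).
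18. T. Lin, S. Ma and S. Zhang, *On the global linear convergence of the ADMM with multiblock variables*, SIAM J. Optim. 25 (2015).
19. P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16 (1979).
20. Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program. 201 (2023).
21. K. Mishchenko, A. Khaled and P. Richtárik, *Random reshuffling: simple analysis with vast improvements*, NeurIPS, 2020.
22. Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. 9 (1998).
23. P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math. 135 (2017).
24. Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021).
25. E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. 182 (2020).
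26. R. Sun, Z.-Q. Luo and Y. Ye, *On the efficiency of random permutation for ADMM and coordinate descent*, Math. Oper. Res. 45 (2020).
27. M. K. Tam, *Frugal and decentralised resolvent splittings defined by nonexpansive operators*, Optim. Lett. 18 (2024).
28. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
29. X. Wang, M. Hong, S. Ma and Z.-Q. Luo, *Solving multiple-block separable convex minimization problems using two-block alternating direction method of multipliers*, arXiv:1308.5294.
30. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
31. L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, SIAM J. Optim. 23 (2013).
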